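\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{result}[thm]{Result}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\semi}[1]{|#1|_{\boldsymbol{2},p}}

\begin{document}

\title[Korobov Functions via Random Signs]{Quantum Circuits for Korobov Functions\\ via Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aftab and Yang bounded the depth and width of quantum circuits that approximate functions in the Korobov space $X^{2,p}([0,1]^d)$. We give a short, self-contained proof of their theorem. The sparse grid interpolant is the mean of a product of $d+1$ random signs, and our circuit draws these signs and multiplies them. One argument covers all $2\le p\le\infty$. On the unit ball it reaches accuracy $\epsilon\le 1/2$ with $4\log_2(1/\epsilon)$ qubits and $21\,\epsilon^{-1/2}\log_2^{3(d-1)/2}(1/\epsilon)$ gates, which improves on the original depth bounds.
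\end{abstract}
\maketitle

\section{Introduction}

A quantum circuit whose rotation angles depend on a point $\bx$ defines a function of $\bx$, namely the expected value of a measurement. As with neural networks, one can ask how deep and how wide the circuit must be for this function to approximate a given target. Aftab and Yang \cite{AY} gave upper bounds for targets in the Korobov space, where mixed smoothness keeps the power of $1/\epsilon$ independent of the dimension.

Their proof splits each multivariate hat function into $2^d$ products of Chebyshev polynomials, with signs found by locating $\bx$ in the grid. It implements the polynomials by quantum signal processing (QSP), adds them by a linear combination of unitaries (LCU), and reads off the sum with a Hadamard test. The cost of multi-controlled gates and the sparse grid estimates are imported, the latter from different sources for $p\in\{2,\infty\}$ and for $2<p<\infty$.

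We work with probabilities in place of amplitudes. Every number in $[-1,1]$ is the mean of a random sign. Multiplying independent signs multiplies their means, and choosing among signs at random averages their means. These two operations produce a sparse grid interpolant.

\subsection{Summary of Results}
Let $f_n^s$ be the sparse grid interpolant of level $n$, let $W$ be Lambert's function, and put $\lambda=\log_2(1/\epsilon)$. The main theorem of Aftab and Yang \cite[Proposition 3.9 and Corollary 3.10]{AY} provides, for $f\in X^{2,p}([0,1]^d)$, a circuit with output $f_n^s$ such that $\|f-f_n^s\|_p\le\epsilon$, with
\begin{equation}\label{eq:AY}
\text{depth }\ \mathcal O\big(d^2K\,W(z)\big)\qquad\text{and}\qquad\text{width }\ \mathcal O\big(2d+d\,W(z)\big).
\end{equation}
Here, with $\alpha=\frac{3p-1}{2p-1}$, $\beta=\alpha(d-1)$ and $\gamma=6\alpha\beta\log_2\beta$,
\begin{align*}
K&=2^d\epsilon^{-\frac12}\lambda^{\frac32(d-1)}, & z&=\epsilon^{-\frac1d}\lambda^{\frac32}/d &&\text{if } p\in\{2,\infty\},\\
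K&=(2\gamma\lambda)^\beta\epsilon^{-\frac{p}{2p-1}}, & z&=(\gamma\lambda)^\alpha\epsilon^{-\frac{p}{d(2p-1)}}/d &&\text{if } 2<p<\infty.
\end{align*}
The second line presupposes $d\ge2$, since it involves $\log_2\beta$. We prove the following.

\begin{result}
(Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:AY})
Let $2\le p\le\infty$ and $0<\epsilon\le1/2$. Every $f$ in the unit ball of $X^{2,p}([0,1]^d)$ is within $\epsilon$ in $L^p$ of an interpolant $f_n^s$ that is the exact output of a circuit of depth at most $21\,\epsilon^{-1/2}\lambda^{3(d-1)/2}$ and width at most $4\lambda$. In particular, \eqref{eq:AY} holds with absolute constants.
\end{result}

Some normalization of $f$ is unavoidable, because a Pauli expectation lies in $[-1,1]$. It is implicit in \cite{AY}, where the LCU step divides the output by the $\ell^1$ norm of the coefficients. Rescaling $f$ in the result above therefore recovers the theorem as it is established there. A short supplement shows that the scale factor can be dropped in essentially all cases where this is possible.

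\begin{result}
(Informal version of Corollary~\ref{cor:scale} and Remark~\ref{rem:sharp})
With constants depending on $f$, the same bounds hold with no rescaling for every $f\in X^{2,p}([0,1]^d)$ such that $\|f\|_\infty<1$. This hypothesis cannot be weakened to $\|f\|_\infty\le1$.
\end{result}

The proof is simpler in three respects.
\begin{enumerate}
\item[(i)] The circuit rests on the single identity $XR(t)X=R(-t)$ for a rotation $R(t)$. It needs no Chebyshev expansion, QSP, uncomputation, Hadamard test or synthesis of multi-controlled gates.
\item[(ii)] One inequality, \eqref{eq:coef}, bounds both the normalization and the error for every $p$. No sparse grid estimate is imported.
\item[(iii)] The level $n$ is the first one that is accurate enough. Its minimality gives both the depth and the width, with no asymptotic inversion.
\end{enumerate}

\subsection{Related Works}
The tools below are known. What we contribute is the proof assembled from them and the resulting bounds.

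\subsubsection{Neural Network and Sparse Grid Literature}
Montanelli and Du \cite{MD} approximated Korobov functions by ReLU networks that emulate $f_n^s$; see also \cite{BB,MZ}. Estimates like those of Proposition~\ref{prop:grid} are classical. They appear in \cite{BG} for $p\in\{2,\infty\}$, and \cite{DTU} surveys the general theory. Our derivation uses the kernel identity behind the L\'evy--Ciesielski construction of the Brownian bridge \cite{Cie}.

\subsubsection{Quantum Computing Literature}
The combination of QSP, LCU and the Hadamard test in \cite{AY} follows Yu et al.\ \cite{Yu}. Later work treats periodic and Sobolev functions by Fourier methods \cite{NST,TZS}. We know of no other proof of the Korobov theorem.

The closest precedent for our circuit is that of Gonon and Jacquier \cite{GJ}. They apply a block-diagonal gate to a uniform superposition and read the parity of two qubits, which gives an average of products of two cosines. Proposition~\ref{prop:circuit} is a weighted version with $d+1$ factors. Its weights are loaded as in the first step of LCU. Lemma~\ref{lem:draw} is the step by which Low, Yoder and Chuang \cite{LYC} turn a Bayesian network into a circuit (see also \cite{GR}), and the gate decomposition in it comes from \cite{MVBS,SBM}. Arithmetic on the means of random bits is the idea of stochastic computing \cite{Gai}, and a quantum form of it appears in \cite{EH}.

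\subsection{Organization}
Section~\ref{sec:pre} fixes the setting and shows how a circuit draws a random bit. Section~\ref{sec:main} builds the circuit and proves the bounds. Section~\ref{sec:end} lists some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\N_0=\{0,1,2,\dots\}$, and $\|\bk\|_1=k_1+\dots+k_d$ for $\bk\in\N_0^d$. The norm of $L^p([0,1]^d)$ is $\|\cdot\|_p$, and $|Q|$ is the Lebesgue measure of a set $Q$. The \emph{sign} of a bit $b$ is $(-1)^b$.

\subsection{Function Theory}
For $2\le p\le\infty$, the Korobov space $X^{2,p}([0,1]^d)$ consists of the real functions that vanish on the boundary of the cube and have weak derivatives $D^{\bk}f\in L^p$ for all $\bk\in\{0,1,2\}^d$. We set $\semi f=\|\partial_1^2\cdots\partial_d^2f\|_p$. The \emph{unit ball} is the set where $\semi f\le1$.

\subsection{Quantum Computing}
Our circuits consist of CNOT gates and rotations
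\[
R(t)=\begin{pmatrix}\cos(t/2)&-\sin(t/2)\\ \sin(t/2)&\cos(t/2)\end{pmatrix}.
\]
If $X$ is the NOT gate, then $XR(t)X=R(-t)$. The \emph{width} of a circuit is its number of qubits and the \emph{size} is its number of gates. As in \cite{AY}, the \emph{depth} counts only multi-qubit gates. It is at most the size, under this or any other usual convention.

The layout of a circuit does not depend on $\bx$. Each angle is either a constant, which may depend on $f$, or a function of one coordinate $x_j$ that is determined by the grid alone. Thus no classical pre-processing combines $f$ with $\bx$, or one coordinate with another. All angles are explicit, and none is trained.

The \emph{output} of a circuit $U(\bx)$ is
\[
\bra0U^\dagger(\bx)\,Z^{(1)}\,U(\bx)\ket0,
\]
where $Z^{(1)}$ is the Pauli $Z$ observable on the first qubit. We regard the qubits of a state as random bits, with the joint law given by measurement in the computational basis. The output is then the mean sign of the first bit.

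\subsection{Quantum Algorithms}
We need one subroutine, which we call \emph{drawing} a bit, or drawing its sign.

\begin{lem}\label{lem:draw}
Let $A\in\{0,1\}^r$ consist of $r\ge0$ of the bits of a state, and let $\mu:\{0,1\}^r\to[-1,1]$. With one new qubit and $3\cdot2^r-2$ gates we can append a bit whose sign $S$ satisfies
\[
\E[S\mid\text{all old bits}]=\mu(A),
\]
without changing the law of the old bits. The angles are fixed linear combinations of the numbers $\arccos\mu(a)$.
\end{lem}

\begin{proof}
The state $R(t)\ket0$ has mean sign $\cos t$. So it suffices to apply
\[
M_\theta=\sum_{a\in\{0,1\}^r}\ket a\bra a\otimes R(\theta(a)),\qquad\theta=\arccos\mu,
\]
with the new qubit as target. For $r=0$ this is one gate. For $r\ge1$, separate the last bit $b$ of $a=(a',b)$ and write $\theta(a',b)=\theta_+(a')+(-1)^b\theta_-(a')$. Let $C$ be the CNOT from $b$ to the target. Since $XR(t)X=R(-t)$,
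\[
M_\theta=C\,M_{\theta_-}\,C\,M_{\theta_+}.
\]
By induction this takes $2(3\cdot2^{r-1}-2)+2=3\cdot2^r-2$ gates.
\end{proof}

Drawing $m$ bits in turn, each conditionally on its predecessors, produces any prescribed law on $\{0,1\}^m$ with fewer than $3\cdot2^m$ gates.

\section{Main Results}\label{sec:main}
Section~\ref{sec:circuit} gives a circuit for any linear combination of products of bounded univariate functions. Section~\ref{sec:korobov} applies it to $f_n^s$.

\subsection{Implementing Linear Combinations of Products}\label{sec:circuit}

\begin{prop}\label{prop:circuit}
Let $N\ge1$ and
\[
g(\bx)=\sum_{a=1}^Nc_a\prod_{j=1}^dg_{a,j}(x_j),\qquad\sum_{a=1}^N|c_a|\le1,\qquad g_{a,j}:[0,1]\to[-1,1].
\]
Then $g$ is the output of a circuit of width $\lceil\log_2(N+1)\rceil+d+1$ and size at most $6(d+2)N$.
\end{prop}

\begin{proof}
Let $m=\lceil\log_2(N+1)\rceil$, so that $N<2^m\le2N$. Identify $\{0,1\}^m$ with $\{0,\dots,2^m-1\}$, and put $c_a=0$ and $g_{a,j}=0$ for $a\notin\{1,\dots,N\}$.
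\begin{enumerate}
\item[(i)] Draw an $m$-bit label $A$ that equals $a\ge1$ with probability $|c_a|$, and equals $0$ with the remaining probability.
\item[(ii)] Draw signs $S_0,S_1,\dots,S_d$ with conditional means $\operatorname{sgn}c_A,\ g_{A,1}(x_1),\dots,g_{A,d}(x_d)$.
\item[(iii)] Apply a CNOT from each of the last $d$ qubits to the qubit of $S_0$, which we list first. Its sign becomes $S_0S_1\cdots S_d$.
\end{enumerate}
The signs in (ii) are independent given $A$, so the output is
\[
\E[S_0S_1\cdots S_d]=\sum_{a=1}^N|c_a|\operatorname{sgn}(c_a)\prod_{j=1}^dg_{a,j}(x_j)=g(\bx).
\]
The size is at most $3\cdot2^m+(d+1)(3\cdot2^m-2)+d\le6(d+2)N$.
\end{proof}

\subsection{Approximating Korobov Functions}\label{sec:korobov}

\subsubsection{Hierarchical Basis}
For a dyadic interval $I=[i2^{-k},(i+1)2^{-k}]\subseteq[0,1]$, let $\phi_I$ be the hat function that has support $I$ and equals $1$ at its midpoint. The $L^2$-normalized Haar function on $I$ has primitive $\frac12|I|^{1/2}\phi_I$. Parseval's identity in the Haar basis, applied to the indicators of $[0,s]$ and $[0,t]$, therefore gives
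\begin{equation}\label{eq:green}
G(s,t):=\min(s,t)-st=\sum_I\frac{|I|}4\,\phi_I(s)\phi_I(t).
\end{equation}

For a dyadic box $Q=I_1\times\dots\times I_d$, put $\phi_Q(\bx)=\prod_j\phi_{I_j}(x_j)$. We say that $Q$ has \emph{shape} $\bk\in\N_0^d$ if $|I_j|=2^{-k_j}$ for all $j$. The $2^{\|\bk\|_1}$ boxes of shape $\bk$ tile the cube.

\subsubsection{Korobov Function Space}
For $f\in X^{2,p}([0,1]^d)$ and $n\in\N_0$, set
\[
u=(-1)^d\partial_1^2\cdots\partial_d^2f,\qquad v_Q=4^{-d}|Q|\int\phi_Q\,u,\qquad f_n^s=\sum_{|Q|>2^{-n}}v_Q\phi_Q.
\]
These are the coefficients and the interpolant used in \cite{AY,BG}. The level used there is $\boldsymbol\ell=\bk+\boldsymbol1$, so that $|Q|>2^{-n}$ reads $\|\boldsymbol\ell\|_1\le n+d-1$.

\begin{prop}\label{prop:grid}
For $2\le p\le\infty$ and $f\in X^{2,p}([0,1]^d)$, we have $f=\sum_Qv_Q\phi_Q$, with
\[
\sum_Q|v_Q|\le2^{-d}\semi f\qquad\text{and}\qquad\|f-f_n^s\|_p\le e_n\semi f,\quad\text{where } e_n=\sum_{\|\bk\|_1\ge n}4^{-d-\|\bk\|_1}.
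\]
\end{prop}

\begin{proof}
The kernel $G$ is the Green function of $-d^2/ds^2$ on $[0,1]$ with zero boundary values. Let $G_j$ be the integral operator with kernel $G$ in the variable $x_j$. On almost every line parallel to the $j$th axis, $f$ lies in $W^{2,p}(0,1)$ and vanishes at both ends. Hence $f=-G_j\partial_j^2f$. Since $G_j$ commutes with weak derivatives in the other variables,
\[
f=-G_1\partial_1^2f=G_1G_2\,\partial_1^2\partial_2^2f=\dots=G_1\cdots G_d\,u.
\]
Insert \eqref{eq:green} in each variable. Its terms are nonnegative and its sum is bounded, so we may integrate term by term. This gives $f=\sum_Qv_Q\phi_Q$.

Both estimates follow from
\begin{equation}\label{eq:coef}
|v_Q|\le4^{-d}|Q|\int_Q|u|.
\end{equation}
Summing \eqref{eq:coef} over the boxes of shape $\bk$ gives $4^{-d}2^{-\|\bk\|_1}\|u\|_1$. Summing this over $\bk$ gives $2^{-d}\|u\|_1\le2^{-d}\|u\|_p$.

Next, let $\Delta_{\bk}$ be the sum of $v_Q\phi_Q$ over the boxes of shape $\bk$. On each such box, \eqref{eq:coef} bounds $|\Delta_{\bk}|$ by $4^{-d-\|\bk\|_1}$ times the average of $|u|$ over the box. By Jensen's inequality, $\|\Delta_{\bk}\|_p\le4^{-d-\|\bk\|_1}\|u\|_p$. Now sum over $\|\bk\|_1\ge n$.
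\end{proof}

\subsubsection{Approximation Rates}
It remains to choose $n$ and count the terms.

\begin{thm}\label{thm:main}
Let $d\ge1$, $2\le p\le\infty$, $\epsilon\in(0,1)$ and $L=\max\{1,\log_2(1/\epsilon)\}$. For every $f\in X^{2,p}([0,1]^d)$ with $\semi f\le1$, there are $n\in\N_0$ and a circuit $U_{f,\epsilon}(\bx)$ such that $\|f-f_n^s\|_p\le\epsilon$ and
\[
\bra0U_{f,\epsilon}^\dagger(\bx)\,Z^{(1)}\,U_{f,\epsilon}(\bx)\ket0=f_n^s(\bx)\qquad\text{for all }\bx\in[0,1]^d.
\]
Moreover:
\begin{enumerate}
\item[(i)] its size, and hence its depth, is at most $21\,\epsilon^{-1/2}L^{3(d-1)/2}$;
\item[(ii)] its width is at most $4L$.
\end{enumerate}
\end{thm}

\begin{proof}
Take the least $n\ge0$ with $e_n\le\epsilon$. Proposition~\ref{prop:grid} gives the error bound. If $n=0$, then $f_n^s=0$ is the output of the single gate $R(\pi/2)$. If $n\ge1$, apply Proposition~\ref{prop:circuit} to $f_n^s$, as we may since $\sum_Q|v_Q|\le1$.

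Let $B=\binom{n+d-2}{d-1}$ be the number of shapes with $\|\bk\|_1=n-1$. Then $B\le n^{d-1}$ and $B\le2^{n+d-2}$. No smaller value of $\|\bk\|_1$ has more shapes, so $f_n^s$ has $N<2^nB$ terms. Every $\bk$ with $\|\bk\|_1\ge n-1$ is one of these $B$ shapes plus an element of $\N_0^d$. By the minimality of $n$,
\begin{equation}\label{eq:min}
\epsilon<e_{n-1}\le4^{-d}\cdot B\,4^{1-n}\cdot(4/3)^d=3^{-d}\,4^{1-n}B.
\end{equation}
With $B\le2^{n+d-2}$, this gives $\epsilon<(2/3)^d2^{-n}$, and so $n+d/2<L$. Since $N<2^{2n+d-2}$, the width is at most $2n+2d-1<4L$.

Inequality \eqref{eq:min} also says that $2^n<2\cdot3^{-d/2}\epsilon^{-1/2}B^{1/2}$. The size is therefore at most
\[
6(d+2)\,2^nB\le12(d+2)3^{-d/2}\,\epsilon^{-1/2}B^{3/2}\le21\,\epsilon^{-1/2}L^{3(d-1)/2},
\]
because $(d+2)3^{-d/2}\le\sqrt3$ and $B\le n^{d-1}\le L^{d-1}$.
\end{proof}

The main proof is now complete. We next compare its bounds with those of \cite{AY}.

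\begin{cor}\label{cor:AY}
The circuit of Theorem~\ref{thm:main} satisfies \eqref{eq:AY} with absolute constants.
\end{cor}

\begin{proof}
If $\epsilon\ge1/3$, then $n=0$ because $e_0=3^{-d}$, so the depth is $0$ and the width is $1$. Otherwise $L=\lambda>1$. When $2<p<\infty$ and $d\ge2$, we have $\alpha>3/2$, $\gamma>1$ and $p/(2p-1)>1/2$. So in both cases of \eqref{eq:AY},
\[
K\ge\epsilon^{-1/2}L^{3(d-1)/2}\qquad\text{and}\qquad z\ge\epsilon^{-1/(2d)}L/d\ge y\exp(y),\quad\text{where } y=\frac{\ln(1/\epsilon)}{2d}.
\]
Thus $W(z)\ge y$, and
\begin{equation}\label{eq:spare}
d\,W(z)\ge L/3,\qquad d^2K\,W(z)\ge\tfrac13\,\epsilon^{-1/2}L^{3(d-1)/2+1}.
\end{equation}
This proves both bounds, with a factor $L$ to spare in the depth.
\end{proof}

For arbitrary $f$, let $M=\max\{1,\semi f\}$. Theorem~\ref{thm:main}, applied to $f/M$ and $\epsilon/M$, gives a circuit with output $f_n^s/M$, where $\|f-f_n^s\|_p\le\epsilon$. A bounded number of further draws lowers the scale factor to any number above $\|f\|_\infty$.

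\begin{cor}\label{cor:scale}
Let $2\le p\le\infty$, $f\in X^{2,p}([0,1]^d)$ and $\Lambda>\|f\|_\infty$. For every $\epsilon\in(0,1)$ there is an $n$ with $\|f-f_n^s\|_p\le\epsilon$ such that $f_n^s/\Lambda$ is the output of a circuit of size $\mathcal O(\epsilon^{-1/2}L^{3(d-1)/2})$ and width $\mathcal O(L)$. The constants depend on $f$ and $\Lambda$ but not on $\epsilon$. In particular, $\Lambda=1$ is allowed whenever $\|f\|_\infty<1$.
\end{cor}

\begin{proof}
By scaling, assume $\Lambda=1$. Let $\delta=(1-\|f\|_\infty)/2$, and fix $r$ with $\sum_{|Q|\le2^{-r}}|v_Q|\le\delta$. Then $\|f_r^s\|_\infty\le1-\delta$. Take the least $n>r$ with $e_n\le\epsilon/M$. Proposition~\ref{prop:circuit} gives a sign $S$ with mean $(f_n^s-f_r^s)(\bx)/\delta$. Either $n=r+1$, or $n$ is the level chosen in Theorem~\ref{thm:main} for accuracy $\epsilon/M$. In both cases the cost of $S$ is within the stated bounds.

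Now round $\bx$ at random: draw independent $Y_1,\dots,Y_d$, where $Y_j$ is an endpoint of a dyadic interval of length $2^{-r}$ containing $x_j$ and $\E Y_j=x_j$. On each dyadic cube of side $2^{-r}$, the function $f_r^s$ is affine in every variable, so $\E f_r^s(Y)=f_r^s(\bx)$. Draw a sign $S'$ with conditional mean $f_r^s(Y)/(1-\delta)$. Finally, draw the output sign with conditional mean $\delta S+(1-\delta)S'$. Its mean is $f_n^s(\bx)$, and the cost of these extra draws depends only on $r$ and $d$.
\end{proof}

\begin{remark}\label{rem:sharp}
If $\|f\|_\infty>1$, outputs with values in $[-1,1]$ cannot converge to $f$. The unscaled statement can also fail when $\|f\|_\infty=1$. Take $f\in C_c^\infty((0,1)^2)$ with $0\le f\le1$, equal to $1-(x_1-\frac13)^2(x_2-\frac13)^2$ near $\bx_0=(\frac13,\frac13)$. Then $u=-4$ near $\bx_0$, and $\phi_Q(\bx_0)=4/9$ for every $Q$ containing $\bx_0$. Hence $\Delta_{\bk}(\bx_0)=-4^{-\|\bk\|_1}/36$ once $k_1$ and $k_2$ both exceed some constant, while $\Delta_{\bk}(\bx_0)=\mathcal O(4^{-\|\bk\|_1})$ for all $\bk$. Summing over $\|\bk\|_1\ge n$ gives
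\[
f_n^s(\bx_0)\ge1+\big(n/36-\mathcal O(1)\big)4^{-n}.
\]
So $f_n^s$ is not the output of any circuit when $n$ is large, and small $\epsilon$ forces $n$ to be large.
\end{remark}

\begin{remark}
Our input angles are signed averages of the numbers $\arccos\phi_I(x_j)$. In \cite{AY}, each input gate carries the arccosine of a single affine function of $x_j$, once the grid cell of $\bx$ has been located. Our circuit can be put in that form too. In Lemma~\ref{lem:draw}, use
\[
M_\theta=\prod_aX_a\,R(-\theta(a)/2)\,X_a\,R(\theta(a)/2),
\]
where $X_a$ flips the target when the controls read $a$. For $r\ge1$ controls, $X_a$ takes $\mathcal O(r)$ CNOT and one-qubit gates and at most $r$ reusable ancillas \cite[Section 4.3]{NC}. The input angles in Theorem~\ref{thm:main} become $\pm\frac12\arccos\phi_I(x_j)$, and $\phi_I$ is affine on each cell. The width stays $\mathcal O(L)$ and the size grows by a factor $\mathcal O(L)$, so \eqref{eq:AY} still holds by \eqref{eq:spare}.
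\end{remark}

\begin{remark}
The informal statements in \cite{AY} ask for an approximant in $X^{2,p}([0,1]^d)$, whereas $f_n^s$ has kinks. To meet this requirement, work at accuracy $\epsilon/2$ and replace each $\phi_I$ by a uniformly close function in $C_c^\infty((0,1))$ with values in $[0,1]$. In Proposition~\ref{prop:circuit} this changes only the angles.
\end{remark}

\section{Conclusion}\label{sec:end}
The theorem of Aftab and Yang follows from a subroutine for drawing bits, a coefficient inequality and a count of dyadic boxes. The circuit imitates a classical sampling procedure, so these approximation rates do not by themselves indicate a quantum advantage. Two questions seem natural.
\begin{enumerate}
\item[(i)] \textbf{Higher Smoothness:} Proposition~\ref{prop:circuit} accepts any bounded univariate factors, including B-splines. What explicit bounds does it give in $X^{r,p}([0,1]^d)$ for $r\ge3$?
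\item[(ii)] \textbf{Lower Bounds:} What is the least possible size of a circuit in this model, and can interference reduce it?
\end{enumerate}

\end{document}
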